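# Single Crossing in Optimal Power Flow with Energy Storage: The Network Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—For one generator and one load, Chandy, Low, Topcu and Xu proved that optimal generation with storage crosses demand at most once, provided the price of energy without storage falls more slowly than the marginal battery cost. They left the network case open. We determine exactly when single crossing extends, under the same condition on nodal prices, to deterministic DC networks with lossless batteries. Each generator is compared with its dispatch without storage, which is assumed feasible. Call a network tree-like if the shift factors of every line take at most two values on the generator buses. On such a network, if the batteries are all full at some time, then every generator crosses at most once and the total stored energy is unimodal. This holds for strictly convex differentiable generation costs, with line, generation and rate limits. On every other network it fails, and the batteries can cycle a number of times proportional to the horizon. In the original model, single crossing holds for all such data without the saturation hypothesis exactly when there are at most two generator buses. For tree-like networks we also bound the redispatch with no condition on prices.

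## I. INTRODUCTION

Storage turns optimal power flow (OPF) from a sequence of static problems into a control problem. A battery moves energy between periods, a line moves it between buses, and congestion makes the two interact. The problem is easy to solve numerically in the DC approximation, but less is known about the shape of its solution.

Chandy, Low, Topcu and Xu [1] described this shape for a single generator and a single load (SGSL) with quadratic generation cost. If the marginal cost of serving demand does not fall too quickly, then generation crosses demand at most once, from above, and the battery level is unimodal. They expected a similar structure in networks and supported this with simulations.

A single store with convex costs has long been studied in production planning [2], [3], and more recently in energy arbitrage [4]. For networks, there are convex relaxations [5], structural results on storage placement [6], [7], a formula for the marginal value of small batteries in terms of prices without storage [8], and monotonicity of optimal policies for two buses [9]. We know of no extension of the crossing theorem of [1] to congested networks.

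Several of our tools are classical. On a radial network the problem is a convex-cost flow in space and time. Our energy bounds are then close relatives of the ripple and smoothing theorems of Granot and Veinott [10], although we prove them by the monotone truncations used for $L^1$ estimates [11]. Our crossing count for one generator resembles the minimal modality of the taut string [12]. For general networks we use the Lyapunov function of Cass and Shell [13] and the value-loss argument of turnpike theory [14].

Section II presents the model and defines tree-like networks. Section III proves the crossing theorem for these networks, together with bounds that need no price condition and a horizon beyond which the batteries saturate under uniform margins. Section IV proves the converse and describes the weaker structure that remains on every network. Section V concludes.

## II. MODEL AND PROBLEM FORMULATION

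Consider a connected network with buses $\mathcal N$. Each line $e=(j,k)$ has admittance $Y_e>0$ and carries the flow $Y_e(\theta_j-\theta_k)$. Any bus $j$ may have a demand $d_j(t)$, for $t=1,\dots,T$. Each bus $i$ in a set $\mathcal G$ of $n\ge1$ generator buses has a generator producing $g_i(t)$ and a battery discharging $r_i(t)$.

Let $Q(t)\subset\mathbb R^{\mathcal G}$ be the polyhedron of supply vectors that meet the demands in period $t$ with all flows within their lower and upper limits. These limits may depend on time. Given $b_i(0)\in[0,B_i]$, the problem is

**OPF-S**

$$
\begin{aligned}
\min\quad&\sum_{t=1}^T\sum_{i\in\mathcal G}\big\{c_i(g_i(t),t)+h_i(b_i(t))+w_i(r_i(t))\big\}\\
\text{s.t.}\quad&q(t)=g(t)+r(t),\qquad b(t)=b(t-1)-r(t),\\
&q(t)\in Q(t),\quad 0\le g_i(t)\le G_i,\quad |r_i(t)|\le R_i,\quad 0\le b_i(t)\le B_i .
\end{aligned}
$$

Here $w_i$ is a wear cost. The limits $G_i,R_i$ may be infinite, and $G_i$ or $B_i$ may be zero. The batteries are *ideal* if $w_i=0$ and $R_i=\infty$. The *basic model* has ideal batteries, $G_i=\infty$ and $c_i(g,t)=\frac12\gamma_i(t)g^2$. It is the model of [1], except that we permit loads at generator buses. Such loads can always be moved to pendant load buses.

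We assume throughout:

- **A0:** The costs are convex and differentiable on $\mathbb R$, each $c_i(\cdot,t)$ is strictly convex, and each $w_i$ is minimized at $0$. In every period the demand can be met with $r(t)=0$.

The feasible set is then nonempty and compact, and the optimal generation $g^*$ is unique. So is the total stored energy. Let $g^0(t)$ be the unique optimal dispatch when $r(t)=0$, which we call the *static dispatch*. In the SGSL case, $g^0(t)=d(t)$.

Let $\kappa_i^e$ be the flow on line $e$ when one unit is injected at $i\in\mathcal G$ and withdrawn at a fixed reference bus. A change of supply $y\in\mathbb R^{\mathcal G}$ with $\mathbf 1\cdot y=0$ changes the flow on $e$ by $\kappa^e\cdot y$.

*Definition 1:* The network is *tree-like* if, for every line $e$, the shift factors $\kappa^e_i$, $i\in\mathcal G$, take at most two values.

This property does not depend on the reference bus, the demands or the line limits.

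#### Example 1: Tree-like networks.

The factor $\kappa_i^e$ depends only on the bus through which $i$ attaches to the biconnected component containing $e$. A network is therefore tree-like if the generators attach to each such component through at most two buses. This covers all radial networks and all networks with $n\le2$.

The network of [1, Example 2], in which every generator is joined to each of $m$ loads by equal admittances, is tree-like for any $n$. There, a balanced change $y$ alters the flow on each line at generator $i$ by $y_i/m$. A triangle of three generators is not tree-like.

**Notations.** A $*$ marks a fixed optimal solution. Write $[s]^\pm=\max(\pm s,0)$ and

$$
u_i(t)=g_i^*(t)-g_i^0(t),\quad x_i(t)=B_i-b_i^*(t),\quad X(t)=\sum_i x_i(t),\quad \bar B=\sum_iB_i .
$$

Power balance gives $X(t-1)-X(t)=\sum_iu_i(t)$. The batteries are *saturated* at $t$ if $X(t)=0$. The number of *crossings* of generator $i$ is the number of sign changes of $u_i$, with zeros ignored. It crosses *at most once, from above*, if there are no $t_1<t_2$ with $u_i(t_1)<0<u_i(t_2)$. Scalar functions act on vectors componentwise.

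## III. TREE-LIKE NETWORKS

### A. Optimality conditions

This subsection applies to every network. The constraints are polyhedral, so the two equalities in OPF-S have multipliers $\lambda(t)$ and $\nu(t)$. Put $\nu(T+1)=0$. A feasible schedule is optimal if and only if, for some such multipliers,

- **K1:** $g_i^*(t)$ minimizes $c_i(g,t)-\lambda_i(t)g$ on $[0,G_i]$;
- **K2:** $q^*(t)$ minimizes $\lambda(t)\cdot q$ on $Q(t)$;
- **K3:** $r_i^*(t)$ minimizes $w_i(r)+(\nu_i(t)-\lambda_i(t))r$ on $[-R_i,R_i]$;
- **K4:** $b_i^*(t)$ minimizes $h_i(b)+(\nu_i(t)-\nu_i(t+1))b$ on $[0,B_i]$.

Likewise, there are *static prices* $\lambda^0(t)$ for which $g^0(t)$ satisfies K1 and K2. Fix any choice of them, put $\lambda^0(T+1)=0$, and define the premiums

$$
p(t)=\lambda(t)-\lambda^0(t),\qquad v(t)=\nu(t)-\lambda^0(t).
$$

Strict convexity in K1, and comparison with $r=0$ in K3, give

$$
u_i>0\Rightarrow p_i>0,\qquad u_i<0\Rightarrow p_i<0,\qquad (p_i-v_i)r_i^*\ge0 \tag{1}
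$$

in each period. For ideal batteries, $v=p$.

Define the *target levels* by $\hat b(0)=b(0)$ and, for $1\le t\le T$,

$$
\hat b_i(t)\in\arg\min_{0\le b\le B_i}\big\{h_i(b)+(\lambda_i^0(t)-\lambda_i^0(t+1))b\big\}.
$$

This is the schedule of an ideal battery that trades at the static prices without affecting them. It can be computed without solving OPF-S. Adding the optimality inequalities of $\hat b_i(t)$ and $b_i^*(t)$ gives

$$
\big(v_i(t)-v_i(t+1)\big)\big(\hat b_i(t)-b_i^*(t)\big)\ge0,\qquad 1\le t\le T. \tag{2}
$$

### B. Optimal solution

In the SGSL case $\lambda^0(t)=\gamma(t)d(t)$, so the assumption of [1] takes the following form in a network.

- **A1:** For $B_i>0$ and $1\le t<T$, $\ \lambda_i^0(t)-\lambda_i^0(t+1)<-h_i'(b_i^*(t))$.

By convexity, it suffices to check A1 with $B_i$ in place of $b_i^*(t)$. Our main result uses A1 only in its last three parts.

*Theorem 1:* Suppose A0 holds and the network is tree-like.

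1) For each choice of sign,
$$
\sum_{t=1}^T\sum_i[u_i(t)]^\pm\le\sum_{t=1}^T\sum_i[\hat b_i(t)-\hat b_i(t-1)]^\pm .
$$
If $n=1$, the number of crossings is at most the number of sign changes of $\hat b(t)-\hat b(t-1)$.

2) Under A1, for every $0\le l\le T$,
$$
\sum_{t>l}\sum_i[u_i(t)]^+\le X(l),\qquad \sum_{t\le l}\sum_i[u_i(t)]^-\le X(l).
$$

3) Under A1, if the batteries are saturated at some time $l$, then $g^*(t)\ge g^0(t)$ for $t\le l$ and $g^*(t)\le g^0(t)$ for $t>l$. Hence every generator crosses at most once, from above, and the total stored energy is unimodal.

4) Under A1, if $n=1$, or if $n=2$ and the batteries are ideal, then every generator crosses at most once, from above, whether or not the batteries saturate.

The case $n=1$ of part 4 contains the crossing and unimodality assertions of [1, Theorem 1]. It extends them to general convex costs, generation limits and rate limits. Part 1 says what happens without A1. Part 2 shows that, under A1, the total stored energy rises by at most $\bar B$ and falls by at most $\bar B$ over the entire horizon.

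For $n>1$ we make no claim about individual batteries, which can exchange energy with one another. A battery that is not unimodal already appears in [1, Example 3].

Saturation is automatic on long horizons if A1 holds with a margin and the devices have room to move.

- **A2:** There are $\delta,\rho,\Gamma>0$ such that, for every $i$ with $B_i>0$:
  - $\lambda_i^0(t)-\lambda_i^0(t+1)\le-h_i'(B_i)-\delta$ for $t<T$;
  - $\rho\le g_i^0(t)\le G_i-\rho$ for all $t$, and $\rho\le R_i$;
  - $c_i'(\cdot,t)$ and $w_i'$ are $\Gamma$-Lipschitz.

Note that A2 implies A1.

*Theorem 2:* Suppose A0 and A2 hold and the network is tree-like. Let

$$
L=\bar B/\rho+2\Gamma\rho/\delta+1 .
$$

The batteries are saturated at every time $t$ with $L\le t\le T-L$. In particular, the conclusion of Theorem 1(3) holds whenever $T\ge2L+1$.

### C. Proofs

In a tree-like network, each line with nonconstant $\kappa^e$ *splits* $\mathcal G$ into the two level sets of $\kappa^e$. Two splits *cross* if all four intersections of their sides are nonempty. The first lemma explains the name tree-like.

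*Lemma 1:* In a tree-like network, no two splits cross.

*Proof:* Let $\psi^{ij}$ be the angles produced by a unit transfer from $i$ to $j$. Let $\nabla_f$ denote the difference across line $f$, so that $Y_f\nabla_f\psi^{ij}=\kappa_i^f-\kappa_j^f$. Kirchhoff's current law gives, for every $\phi:\mathcal N\to\mathbb R$,

$$
\sum_fY_f\,\nabla_f\phi\,\nabla_f\psi^{ij}=\phi(i)-\phi(j). \tag{3}
$$

Suppose line $e$ separates generators $1,2$ from $3,4$, and line $e'$ separates $1,3$ from $2,4$. Put $\psi=\psi^{14}$. Since each $\kappa^f$ takes at most two values,

$$
\nabla_f\psi\,\nabla_f\psi^{24}\ge0,\qquad \nabla_f\psi\,\nabla_f\psi^{13}\ge0
$$

for all $f$. By (3), it follows that $\psi(2)\ge\psi(4)$ and $\psi(1)\ge\psi(3)$.

Apply (3) to $\psi^{24}$ and $\phi=[\psi-\psi(2)]^+$. The right side is zero and every term on the left is nonnegative, so every term vanishes. Since $\nabla_e\psi^{24}\ne0$, we get $\nabla_e\phi=0$. Since $\nabla_e\psi\ne0$, both ends of $e$ must satisfy $\psi\le\psi(2)$.

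The same argument with $\psi^{13}$ and $\phi=\min\{\psi-\psi(3),0\}$ shows that both ends of $e$ satisfy $\psi\ge\psi(3)$. As $\psi$ differs at the two ends, $\psi(3)<\psi(2)$. Exchanging $2$ with $3$ and $e$ with $e'$ gives the opposite inequality, a contradiction. ∎

The next lemma says that storage causes power to be redirected only toward higher premiums.

*Lemma 2:* In each period,

$$
\chi(p)\cdot(q^*-g^0)\le0 \tag{4}
$$

when $\chi$ is the identity. If the network is tree-like, (4) holds for every nondecreasing $\chi$.

*Proof:* Let $y=q^*-g^0$. By K2 and its static version, $\lambda\cdot y\le0\le\lambda^0\cdot y$. This proves the first claim.

For the second we use Buneman's theorem [15, Theorem 3.1.4]: for any family of pairwise noncrossing splits of a finite set, the elements can be placed on the vertices of a tree so that each split arises by deleting an edge. By adding pendant edges, we may place the generators at distinct leaves.

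Route $y$ on this tree and decompose the resulting flow into paths that follow its direction. This gives

$$
y=\sum_ky^k,\qquad y^k=\omega_k(\mathbf e_{i_k}-\mathbf e_{j_k}),\quad\omega_k>0,
$$

where all transfers that cross a given split cross it in the same direction. For each line $e$, no two of the numbers $\kappa^e\cdot y^k$ then have opposite signs.

The flows under $g^0+y^k$ and under $q^*-y^k$ therefore lie between those under $g^0$ and $q^*$. So both vectors belong to $Q(t)$, and $\lambda\cdot y^k\le0\le\lambda^0\cdot y^k$. Thus $p_{i_k}\le p_{j_k}$, and $\chi(p)\cdot y^k\le0$. Summing over $k$ proves (4). ∎

For nondecreasing $\chi$ with $\chi(0)=0$, define

$$
D_\chi(t)=\sum_i\chi(p_i(t))u_i(t)+\sum_i\big(\chi(p_i(t))-\chi(v_i(t))\big)r_i^*(t).
$$

Every summand is nonnegative by (1). Since $q^*-g^0=u+r^*$, inequality (4) is equivalent to

$$
D_\chi(t)\le\chi(v(t))\cdot\big(b^*(t)-b^*(t-1)\big)=\chi(v(t))\cdot\big(x(t-1)-x(t)\big). \tag{5}
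$$

For $\eta\ge0$, let $\chi^+_\eta(s)=\mathbf 1(s>\eta)$ and $\chi^-_\eta(s)=-\mathbf 1(s<-\eta)$. By (1),

$$
D_{\chi_0^\pm}(t)\ge\sum_i[u_i(t)]^\pm. \tag{6}
$$

*Proof of Theorem 1(1):* Let $\xi=\hat b-b^*$. We have $\xi(0)=0$ and $v(T+1)=0$. Summation by parts and (2) give

$$
\sum_{t=1}^T\chi(v(t))\cdot\big(\xi(t)-\xi(t-1)\big)=\sum_{t=1}^T\big(\chi(v(t))-\chi(v(t+1))\big)\cdot\xi(t)\ge0 .
$$

Together with (5), this yields

$$
\sum_tD_\chi(t)\le\sum_t\chi(v(t))\cdot\big(\hat b(t)-\hat b(t-1)\big).
$$

Taking $\chi=\chi_0^\pm$ and using (6) proves the two bounds.

Now let $n=1$, so that $u(t)=b^*(t)-b^*(t-1)$. By (1), $u(t)>0$ implies $v(t)\ge p(t)>0$, and $u(t)<0$ implies $v(t)\le p(t)<0$. Group the periods with $u\ne0$ into maximal runs of equal sign.

Suppose run $k$ is positive and ends at $t'$. Let $t''$ be the start of the next run, or $T+1$ if there is none. Then $v(t')>0\ge v(t'')$, so $v(\tau_k)>v(\tau_k+1)$ for some $t'\le\tau_k<t''$. By (2), $\hat b(\tau_k)\ge b^*(\tau_k)$. A negative run likewise gives a time with $\hat b(\tau_k)\le b^*(\tau_k)$.

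Put $\tau_0=0$. For a positive run,

$$
\hat b(\tau_k)-\hat b(\tau_{k-1})\ge b^*(\tau_k)-b^*(\tau_{k-1})>0,
$$

and the reverse inequalities hold for a negative run. So the increments of $\hat b$ change sign at least as often as $u$ does. ∎

*Proof of Theorem 1(2) and (3):* If $b_i^*(t)<B_i$, then K4 gives $h_i'(b_i^*(t))+\nu_i(t)-\nu_i(t+1)\ge0$. Under A1, on any network and for $1\le t<T$, we therefore have

$$
x_i(t)>0\ \Rightarrow\ v_i(t)>v_i(t+1). \tag{7}
$$

Under A2 the gap in (7) is at least $\delta$.

By (7), $\chi(v(t+1))\cdot x(t)\le\chi(v(t))\cdot x(t)$. Summing (5) thus gives, for $0\le l<m\le T$,

$$
\sum_{t=l+1}^mD_\chi(t)\le\chi(v(l+1))\cdot x(l)-\chi(v(m))\cdot x(m). \tag{8}
$$

The right side is at most $X(l)$ for $\chi=\chi_\eta^+$, and at most $X(m)$ for $\chi=\chi_\eta^-$. With (6), this proves part 2. Part 3 is the case $X(l)=0$ of part 2. ∎

For the remaining statements we follow the extreme premiums through time. With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, define

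$$
P^+(t)=\max\{v_i(t):x_i(t-1)>0\},\qquad P^-(t)=\min\{v_i(t):x_i(t)>0\}.
$$

*Lemma 3:* Suppose A0 and A1 hold and the network is tree-like.

1) If $u_i(t)>0$, then $P^+(t)>0$. If $u_i(t)<0$, then $P^-(t)<0$.

2) If $x_i(t)>0$ and $v_i(t)\ge0$, then $P^+(t)\ge v_i(t)$. If $x_i(t-1)>0$ and $v_i(t)\le0$, then $P^-(t)\le v_i(t)$.

3) Let $1\le t<T$. If $P^+(t+1)\ge0$, then $P^+(t)>P^+(t+1)$. If $P^-(t)\le0$, then $P^-(t+1)<P^-(t)$. Under A2 both gaps are at least $\delta$.

*Proof:* Fix $t$ and a bus $i$ with $p_i\ge0$, and let $S=\{j:p_j\ge p_i\}$. Lemma 2 gives $\sum_{j\in S}(u_j+r_j^*)\le0$, and (1) gives $u_j\ge0$ on $S$. So if $u_i>0$ or $r_i^*>0$, some $j\in S$ has $r_j^*<0$. For this bus, $x_j(t-1)>0$ and $v_j\ge p_j\ge p_i$. Hence $P^+(t)\ge p_i$.

This proves the first half of part 1. The first half of part 2 is immediate if $x_i(t-1)>0$. Otherwise $r_i^*>0$, so $p_i\ge v_i\ge0$ and the preceding argument applies.

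Symmetrically, suppose $p_i\le0$ and either $u_i<0$ or $r_i^*<0$. Then some $j$ with $p_j\le p_i$ has $r_j^*>0$, and hence $x_j(t)>0$ and $v_j\le p_j$. So $P^-(t)\le p_i$, and the second halves follow in the same way.

For part 3, apply (7) and part 2 to a bus attaining $P^+(t+1)$ or $P^-(t)$, respectively. ∎

*Proof of Theorem 1(4):* Suppose $u_i(t_1)<0<u_i(t_2)$ with $t_1<t_2$. By Lemma 3, $P^+(t)>0>P^-(t)$ for all $t_1\le t\le t_2$. This is impossible if $n=1$.

If $n=2$ and $v=p$, the two premiums have opposite signs at each such $t$. The negative one attains $P^-(t)$, so its battery is not full. By (7), that premium is still negative at $t+1$. Starting from $p_i(t_1)<0$, we reach $p_i(t_2)<0$, which contradicts (1). ∎

*Proof of Theorem 2:* Let $\eta=\Gamma\rho$. Suppose $B_j>0$ and $v_j(\tau)>2\eta$. There are two cases.

- If $p_j(\tau)>\eta$, then K1 and A2 give $u_j(\tau)\ge\rho$.
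- Otherwise $v_j(\tau)-p_j(\tau)>\eta$, and K3 and A2 give $r_j^*(\tau)\le-\rho$.

In both cases $D_{\chi_\eta^+}(\tau)\ge\rho$. By (8), at most $\bar B/\rho$ periods have $P^+(\tau)>2\eta$. By the same argument with $\chi_\eta^-$, at most $\bar B/\rho$ periods have $P^-(\tau)<-2\eta$.

Now suppose $x_i(t)>0$ with $L\le t\le T-L$. If $v_i(t)>0$, Lemma 3 gives $P^+(\tau)>\delta(t-\tau)$ for all $\tau\le t$. Then at least $\lfloor t-2\eta/\delta\rfloor>\bar B/\rho$ periods have $P^+>2\eta$.

If $v_i(t)\le0$, Lemma 3 gives $P^-(\tau)\le-\delta(\tau-t)$ for all $\tau\ge t$. Then at least $T-t-2\eta/\delta>\bar B/\rho$ periods have $P^-<-2\eta$. Either case is a contradiction. ∎

## IV. GENERAL NETWORKS

### A. Failure of single crossing

The restrictions on the network in Theorem 1 cannot be relaxed, even for very simple data. Call an instance *simple* if it belongs to the basic model, satisfies A0 and A1, has linear strictly decreasing $h_i$ and nonnegative demands, and only its demands vary with time.

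*Theorem 3:* Fix a connected network, its admittances and its generator buses.

1) Suppose the network is not tree-like. There is $\beta>0$ such that, for every large $k$, some simple instance with $T=4k$ has the following properties. The batteries are saturated at $T$. One generator crosses at least $2k-1$ times. In the first $2k$ periods the total stored energy alternately falls and rises, each time by at least $\beta\bar B$. In particular, parts 1–3 of Theorem 1 all fail.

2) Suppose the network is tree-like and $n\ge3$. For every $T$, some simple instance has a generator that crosses $T-1$ times.

Theorems 1 and 3 together give the classification.

*Corollary 1:* Fix a connected network with its admittances and generator buses, and consider all instances of the basic model satisfying A0 and A1. The statement that every generator crosses at most once, from above,

- holds in all instances if and only if $n\le2$;
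- holds in all instances in which the batteries saturate if and only if the network is tree-like.

To prove Theorem 3, we prescribe the solution and then construct the data.

*Lemma 4:* Let $E$ be a set of oriented lines, and suppose some $\bar y$ with $\mathbf 1\cdot\bar y=0$ has $\kappa^e\cdot\bar y>0$ for all $e\in E$. Given $\gamma_i>0$, vectors $p(1),\dots,p(T)$, and vectors $x(0),\dots,x(T)\ge0$, put

$$
y_i(t)=p_i(t)/\gamma_i+x_i(t)-x_i(t-1).
$$

Suppose that

- (a) each $p(t)$ is a constant vector plus $\sum_{e\in E}\mu_e(t)\kappa^e$, with $\mu_e(t)\ge0$;
- (b) $\mathbf 1\cdot y(t)=0$ and $\kappa^e\cdot y(t)\le0$ for $e\in E$;
- (c) for each $i$, either $x_i\equiv0$ or $p_i$ is strictly decreasing.

Then, for any $B_i\ge\max_tx_i(t)$, there is a simple instance in which $u_i=p_i/\gamma_i$ and $b^*=B-x$ is optimal.

*Proof:* For parameters $\alpha,\zeta>0$, set

$$
\lambda_i(t)=\nu_i(t)=\alpha(T+1-t),\quad \lambda^0=\lambda-p,\quad g_i^*=\lambda_i/\gamma_i,\quad g_i^0=\lambda_i^0/\gamma_i .
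$$

Let $h_i(b)=\alpha_i(B_i-b)$, where $\alpha_i=2\alpha$ if $x_i\equiv0$ and $\alpha_i=\alpha$ otherwise. Let $d_i(t)=g_i^0(t)-\zeta\bar y_i$ on $\mathcal G$, with no demand elsewhere.

The static schedule has net injections $\zeta\bar y$, and the proposed optimal schedule has net injections $\zeta\bar y+y(t)$. Give each $e\in E$ the limits $\pm\zeta\,\kappa^e\cdot\bar y$. By (b), both schedules respect these limits if $\zeta$ is large. Give the other lines constant limits that neither schedule reaches. Then choose $\alpha$ so large that $g^0$ and $d$ are positive on $\mathcal G$ and $\alpha>|p_i(t)-p_i(t+1)|$ for all $i$ and $t<T$.

For $q\in Q(t)$, condition (a) gives

$$
\lambda^0(t)\cdot(q-g^0(t))=-\sum_{e\in E}\mu_e(t)\,\kappa^e\cdot(q-g^0(t))\ge0,
$$

because $g^0(t)$ puts each $e\in E$ at its upper limit. So $g^0$ is the static dispatch and $\lambda^0$ is the static price.

Conditions K1 and K3 hold by construction, and K2 holds because $\lambda(t)$ is a constant vector. The function in K4 is constant if $\alpha_i=\alpha$, and is minimized at $B_i$ otherwise. So the proposed schedule is optimal. Finally, (c) and the choice of $\alpha$ give

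$$
\lambda_i^0(t)-\lambda_i^0(t+1)=\alpha-\big(p_i(t)-p_i(t+1)\big)<\alpha_i ,
$$

which is A1. ∎

*Proof of Theorem 3(1):* Let $E=\{e\}$, where $\kappa^e$ takes at least three values. Shift and positively scale $\kappa^e$ to a vector $\kappa$ with minimum $0$ and maximum $1$. Label three generators so that $\kappa_1=0$, $\kappa_3=1$, and $\kappa_2=\omega<1$ is the smallest positive value. Take $\bar y=\mathbf e_3-\mathbf e_1$.

The sums $K_1=\sum_i\kappa_i$ and $K_2=\sum_i\kappa_i^2$ satisfy $\omega K_1<K_2<K_1\le n-1$. Put

$$
\varepsilon=\omega/3,\qquad C=(K_2-\omega K_1)k^2 .
$$

For large $k$ we have $C>\varepsilon(n-1)$. We may therefore take $\gamma_i=1$ for $i\ne1$ and choose $\gamma_1>0$ with $\sum_i1/\gamma_i=C/\varepsilon$.

Let $a(t)=(-1)^t$ for $t\le2k$ and $a(t)=0$ afterward, and set

$$
p_i(t)=\varepsilon a(t)+(T+1-t)\kappa_i .
$$

Condition (a) holds. Since $\omega>2\varepsilon$, both $p_2$ and $p_3$ are strictly decreasing.

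Let $\sigma(t)=\sum_{\tau>t}a(\tau)$, which is $1$ for odd $t<2k$ and $0$ otherwise. Let $\pi(t)=(T-t)(T-t+1)/2$. Define

$$
\begin{aligned}
X(t)&=\sum_{\tau>t}\sum_i\frac{p_i(\tau)}{\gamma_i}=C\sigma(t)+K_1\pi(t),\\
Z(t)&=\sum_{\tau>t}\sum_i\frac{\kappa_ip_i(\tau)}{\gamma_i}=\varepsilon K_1\sigma(t)+K_2\pi(t).
\end{aligned}
$$

Then $X\ge Z$. Since $\pi\ge2k^2$ whenever $\sigma\ne0$, we also have

$$
Z-\omega X\ge(K_2-\omega K_1)\pi-C\sigma\ge0 .
$$

Thus

$$
x_2=\frac{X-Z}{1-\omega},\qquad x_3=\frac{Z-\omega X}{1-\omega}
$$

are nonnegative. Put $x_i\equiv0$ for all other $i$, so that (c) holds. Then $\mathbf 1\cdot x=X$ and $\kappa\cdot x=Z$, which gives (b) with equality.

Apply Lemma 4 with every $B_i=C+K_1\pi(0)$, so that $\bar B=O(k^2)$. We have $X(T)=0$, and $u_1(t)=\varepsilon a(t)/\gamma_1$ alternates in sign for $t\le2k$. In each of those periods, the total stored energy changes by

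$$
(-1)^tC+K_1(T+1-t)=(-1)^tC+O(k).
$$

As $C$ is a fixed positive multiple of $k^2$, the stated properties follow.

Both $\sum_{t,i}[u_i(t)]^+$ and $\sum_{t,i}[u_i(t)]^-$ are at least $k\beta\bar B$. Since $\hat b(t)=B$ for $1\le t<T$, the bounds in Theorem 1(1) and (2) are at most $\bar B$. So they fail for large $k$. ∎

*Proof of Theorem 3(2):* A transfer between distinct buses loads some line, so every two generators are separated by a split. As $n\ge3$, there are two distinct splits. By Lemma 1 they have disjoint sides $S$ and $S'$, and $S\cup S'\ne\mathcal G$ because the splits are distinct.

Let $E$ consist of the two corresponding lines. Orient them so that, up to constants and positive factors, their shift factors are $\mathbf 1_S$ and $-\mathbf 1_{S'}$. Label generators $1\in S$ and $3\in S'$, and take $\bar y=\mathbf e_1-\mathbf e_3$ and $\gamma_i=1$. Set

$$
p_i(t)=\begin{cases}T+1-t,&i\in S,\\-t,&i\in S',\\(-1)^t,&\text{otherwise,}\end{cases}
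$$

$$
x_1(t)=\sum_{\tau>t}\sum_i[p_i(\tau)]^+,\qquad x_3(t)=\sum_{\tau\le t}\sum_i[p_i(\tau)]^-,
$$

and let all other $x_i$ vanish.

Condition (a) holds because $-t\le(-1)^t\le T+1-t$. Condition (b) holds because $\mathbf 1\cdot y=0$ and $\sum_{i\in S}y_i\le0\le\sum_{i\in S'}y_i$. Condition (c) is clear. Lemma 4 gives $u_i(t)=(-1)^t$ for every generator outside $S\cup S'$. ∎

### B. The structure that remains

On an arbitrary network, a single weighted quantity is still monotone, and the schedule still has three phases.

*Theorem 4:* Suppose A0 and A1 hold, on any network.

1) The quantity $V(t)=\sum_ix_i(t)v_i(t)$ is nonincreasing for $1\le t\le T$. The saturated times in $\{1,\dots,T\}$ form an interval $\{l,\dots,m\}$, possibly empty, and $g^*(t)=g^0(t)$ for $l<t\le m$.

2) Suppose also that A2 holds and $\bar B>0$. Let $\Lambda$ bound $|h_i'(b)+\lambda_i^0(t)-\lambda_i^0(t+1)|$ over all $i$ with $B_i>0$, all $b\in[0,B_i]$ and all $1\le t\le T$. Put $k=\lceil\bar B/\rho\rceil$ and $\varphi(s)=\frac12|s|\min(\rho,|s|/\Gamma)$. The number of unsaturated times in $\{1,\dots,T\}$ is at most
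$$
k+1+\frac{2\bar B(\Gamma\rho+k\Lambda)}{\varphi(\delta/4)} .
$$

In the basic model with positive generation in both schedules, $V(t)=\sum_ix_i(t)\gamma_i(t)u_i(t)$. So the excess generation, weighted by cost and by empty capacity, crosses zero at most once. The bound in part 2 does not involve $T$. This is consistent with Theorem 3, where the capacities grow with $T$.

*Proof:* 1) By (7), and by (5) with $\chi$ the identity,

$$
V(t)\ge v(t+1)\cdot x(t)\ge V(t+1)+D_{\rm id}(t+1).
$$

The first inequality is strict if $X(t)>0$. If $X(l)=X(m)=0$, then $V(l)=V(m)=0$, so equality holds throughout. Hence $X(t)=0$ and $D_{\rm id}(t)=0$ for $l<t\le m$. By (1), $u(t)=0$ in these periods.

2) Consider the reference schedule

$$
r_i(t)=-\min\{\rho,B_i-b_i(t-1)\},\qquad g(t)=g^0(t)-r(t).
$$

It is feasible by A2 and is saturated from time $k$ on. Let $\Delta$ be its cost minus the optimal cost.

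For any multipliers, the cost of a feasible schedule exceeds the dual value by the sum of its optimality gaps in the minimizations K1–K4. We use this twice.

First take $\lambda=\nu=\lambda^0$. The gaps of the reference schedule in K2 vanish. Its gaps in K1 and K3 total at most $\Gamma\sum_{t,i}r_i(t)^2\le\Gamma\rho\bar B$. Its gaps in K4 vanish for $k\le t<T$, and total at most $\Lambda\bar B$ at each other time. Weak duality gives

$$
\Delta\le\bar B(\Gamma\rho+k\Lambda).
$$

Next take the optimal multipliers, so that the gaps sum to $\Delta$. For $t>k$ the reference schedule has $g=g^0$ and $r=0$. At a bus with $B_i>0$, A2 shows that its gap in K1 is at least

$$
\max_{|s|\le\rho}\big\{p_i(t)s-\tfrac12\Gamma s^2\big\}\ge\varphi(p_i(t)).
$$

In the same way, its gap in K3 is at least $\varphi(p_i(t)-v_i(t))$.

If $k<t<T$ and $x_i(t)>0$, then (7) gives $|v_i|\ge\delta/2$ at $t$ or at $t+1$. In that period, $|p_i|$ or $|p_i-v_i|$ is at least $\delta/4$, so the period contributes at least $\varphi(\delta/4)$ to $\Delta$. Each period is used for at most two values of $t$. There are therefore at most $2\Delta/\varphi(\delta/4)$ unsaturated times with $k<t<T$, and the bound follows. ∎

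## V. CONCLUSION

We have determined when the crossing theorem of [1] extends to DC networks, with the static dispatch in the role of demand. In the basic model under A0 and A1, it extends without further hypotheses exactly for networks with at most two generator buses. It extends to all saturating instances exactly for tree-like networks, where saturation follows from A2 and a long horizon. On every other network, one congested line can make the batteries cycle repeatedly, although a weighted crossing property remains.

The analysis uses deterministic data and lossless lines and batteries. It does not extend the closed-form SGSL expressions of [1]. Whether a similar classification holds with conversion losses or random demand remains open.
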